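\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\mathsf{d}}
\numberwithin{equation}{section}

\begin{document}

\title{Robust Utility Maximisation over Wasserstein Neighbourhoods:\\ Duality, Optimal Strategies and the Cost of Robustness}
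\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study robust utility maximisation in continuous time when the priors form the $p$-Wasserstein neighbourhood, of radius $\eps>0$, of a convex set of laws on continuous paths with finite $p$-th moments. For $p<\infty$ and every strictly increasing, concave, sublinear utility on the positive axis, we prove conjugate duality, the existence of an optimal claim, and the existence of an optimal strategy against the arbitrage-free priors. No compactness, semimartingale property or medial limit is needed.

We then find the exact order of the utility loss as $\eps\downarrow0$. Here there is one asset, its drift and variance range over a convex compact set $\Theta\subseteq(0,\infty)^2$, $p>1$, and the utility belongs to a smooth class containing the logarithm and the powers. The order lies between $\eps^{2/3}$ and $\eps^{1/2}$, it is determined by the shape of $\Theta$, and every exponent in this range occurs. Under a regularity condition on $\Theta$ we identify the leading constant for $p=\infty$, and for all $p>1$ in the logarithmic case.
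\end{abstract}

\section{Introduction}

This paper treats robust utility maximisation for priors which describe the price path only up to a small error. For a utility function $U\colon(0,\infty)\to\R$, a set $\cP$ of priors, and the set $\cC(x)$ of claims that can be superhedged from the capital $x$, the usual robust problem is
\begin{equation}\label{eq:intro}
u_0(x):=\sup_{g\in\cC(x)}\inf_{\P\in\cP}\E_\P[U(g)].
\end{equation}
Bartl, Kupper \& Neufeld \cite{BKN} carried the conjugate duality of Kramkov \& Schachermayer \cite{KS} over to nondominated $\cP$. They require a bipolar relation on continuous claims, as well as convexity and compactness of both $\cP$ and the set $\cD$ of pricing measures. They verify these conditions under drift and volatility uncertainty with uniform ellipticity. Criens \& Niemann \cite{CN} extend this to path-dependent coefficients; see also \cite{DK} for bounded utilities. In \cite{BKN,CN}, optimisers are found in an enlargement of $\cC(x)$ by medial limits, whose existence cannot be proved in ZFC \cite{Larson}.

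Our starting point is a by-product of \cite{BKN}: if $U$ is bounded from below, then the value \eqref{eq:intro} is already reached along continuous claims. The expected utility of such a claim hardly changes if the path is moved by a small amount. This suggests replacing $\cP$ by
\begin{equation}\label{eq:nbhd}
\cP_\eps:=\big\{\P'\colon \cW_p(\P,\P')\le\eps\text{ for some }\P\in\cP\big\},
\end{equation}
where $\cW_p$ is the Wasserstein distance for the uniform norm on paths. The set $\cP_\eps$ lies outside the theory just described. It is not compact, it is not specified by local characteristics, and it contains laws which admit arbitrage or are not semimartingale laws. The perturbation of the path may even depend on the future. We ask whether the resulting problem, with value $u_\eps$, has a duality theory, and how large $u_0-u_\eps$ is.

The answer to the first question is that the enlargement makes the regularity assumptions on $\cP$ unnecessary. Let $\eps>0$ and $p<\infty$, let $\cP$ be any convex set of laws with finite $p$-th moments, and let $U$ be strictly increasing, concave and sublinear. Then $u_\eps$ is finite, it is conjugate to a dual problem over martingale measures, and it is attained by a lower semicontinuous claim (Theorems~\ref{thm:abstract} \& \ref{thm:path}). Superhedging is understood pathwise, with limits of strategies allowed. A single predictable strategy superhedges the optimal claim under all laws that have an equivalent local martingale measure, and it is optimal against those in $\cP_\eps$. If $\cP$ is also compact, then $u_\eps\uparrow u_0$ (Proposition~\ref{prop:limit}).

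Let us indicate why compactness can be dropped. The best utility in a complete market with physical measure $\P$, minimised over the pricing measure, is a convex function of $\P$. As $\cP_\eps$ has interior points, this function has an affine minorant with the same infimum over $\cP_\eps$, and the minorant is given by a Kantorovich potential $\phi$. The optimal claim is $U^{-1}(\phi)$.

We answer the second question in the model of \cite{BKN} with one asset, whose drift and variance take values in a convex compact set $\Theta\subseteq(0,\infty)^2$. We take $p>1$ and a smooth utility as in Assumption~\ref{ass:smooth}. Let $G$ be the worst-case logarithmic growth rate, viewed as a concave function of the leverage. Then $u_0-u_\eps$ is comparable to the depth of the horizontal cap of area $\eps$ cut from the graph of $G$ (Theorem~\ref{thm:order}). This depth is of order $\eps^{2/3}$ if $\Theta$ is a rectangle, and of order $\eps^{1/2}$ if $G$ falls off linearly on both sides of its maximum. All intermediate exponents occur. If $G$ behaves like a power $q\in(1,2]$ at its maximum, we obtain the leading constant for $p=\infty$, and for all $p>1$ if $U=\log$ (Theorem~\ref{thm:constant}).

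These rates differ from the expansions in the literature on model risk, which are of first order in the radius. We refer to \cite{BDOW,OW} for one period, to \cite{BW,JO} for adapted and causal transport, and to \cite{BNP} for perturbations of drift and volatility. The reason is that the gains of a strategy of infinite variation are not continuous in the path. The investor must therefore let her leverage float in an interval, say of length $\delta$. This lowers $G$, and it leaves an exposure of order $\eps/\delta$ to the perturbation. The same trade-off is well known for small transaction costs \cite{JS,Rogers,ST,KM}, and we borrow no-trade bands and shadow prices from that theory. The additional difficulty is that our investor sees only the perturbed path, so that her trades are themselves controlled by an anticipating adversary. We overcome it by a pathwise comparison of bands. The adapted distances were designed for the stability of the value in a single model \cite{BBBE}; our results show that the robust value is stable for the ordinary distance in the cases above.

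Wasserstein neighbourhoods were treated in discrete time by Bartl, Cheridito \& Kupper \cite{BCK}, who use compactness for duality and medial limits for existence. Noncompact dominated sets of priors are studied in \cite{BF}. The use of a Lagrange multiplier and a Kantorovich potential for the worst-case expectation of a fixed payoff goes back to \cite{BM,GK}; see \cite{IS} for recent work on path space. We do not treat existence for $\eps=0$, and we leave open the rate for $p=1$ and for several assets.

Section~\ref{sec:abstract} contains the abstract result and Section~\ref{sec:path} the results on path space. They are proved in Sections~\ref{sec:pf-abstract}--\ref{sec:pf-rate}. The appendix provides a superhedging lemma.

\section{Main result in the abstract setting}\label{sec:abstract}

Let $(\Omega,\sd)$ be a complete separable metric space, let $\omega_0\in\Omega$ and $p\in[1,\infty)$. Denote by $\fP_p$ the set of Borel probability measures under which $\sd(\cdot,\omega_0)^p$ is integrable. The distance $\cW_p$ is the least $L^p$-norm of $\sd$ under a coupling; it makes $\fP_p$ a Polish space. Expectations follow the convention $\infty-\infty=-\infty$.

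\begin{assumption}\label{ass:U}
The function $U\colon(0,\infty)\to\R$ is strictly increasing and concave, and $U(x)/x\to0$ as $x\to\infty$.
\end{assumption}

We define $U(0)$ and $U(\infty)$ as limits and set $V(y):=\sup_{x>0}[U(x)-xy]\in\R$ for $y>0$.

\begin{assumption}\label{ass:bipolar}
The set $\cD\subseteq\fP_p$ is convex and contains a measure $\Q_0$ with full support. The set $\cC$ consists of Borel functions $g\colon\Omega\to[0,\infty]$ with $\sup_{\Q\in\cD}\E_\Q[g]\le1$, and it contains all lower semicontinuous functions with this property.
\end{assumption}

For $\cP\subseteq\fP_p$, let $\cP_\eps\subseteq\fP_p$ be given by \eqref{eq:nbhd}. Put $\cC(x):=x\cC$ and, for $x,y>0$,
\begin{equation}\label{eq:uv}
\begin{split}
u_\eps(x)&:=\sup_{g\in\cC(x)}\inf_{\P\in\cP_\eps}\E_\P[U(g)],\\
v_\eps(y)&:=\inf\Big\{\E_\P\big[V(y\tfrac{d\Q}{d\P})\big]\colon \P\in\cP_\eps,\ \Q\in\cD,\ \Q\approx\P\Big\}.
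\end{split}
\end{equation}

\begin{theorem}\label{thm:abstract}
Let Assumptions~\ref{ass:U} \& \ref{ass:bipolar} hold, let $\cP\subseteq\fP_p$ be nonempty and convex, and let $\eps>0$. Then:
\begin{enumerate}[(i)]
\item $u_\eps$ and $v_\eps$ are real valued, and for $x,y>0$,
\[
u_\eps(x)=\inf_{y'>0}\big[v_\eps(y')+xy'\big],\qquad v_\eps(y)=\sup_{x'>0}\big[u_\eps(x')-x'y\big];
\]
\item $u_\eps(x)=\inf_{\P\in\cP_\eps}\sup_{g\in\cC(x)}\E_\P[U(g)]$ for every $x>0$;
\item for every $x>0$, the supremum in \eqref{eq:uv} is attained by a lower semicontinuous $\widehat g\in\cC(x)$. If $p=1$ or $U(\infty)<\infty$, then $\widehat g\colon\Omega\to[0,\infty]$ can be chosen continuous.
\end{enumerate}
\end{theorem}

\begin{remark}
Assumption~\ref{ass:bipolar} takes the place of the bipolar relation of \cite{BKN}. Neither $\cP$ nor $\cD$ has to be closed, and they need not be related by absolute continuity. Finiteness of the value is a conclusion, and existence needs neither uniform integrability nor the asymptotic elasticity condition of \cite{KS}.
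\end{remark}

\section{Main results on the path space}\label{sec:path}

Let $\Omega$ be the space of continuous paths $\omega\colon[0,T]\to\R^d$ starting at $0$, with the uniform norm $\|\cdot\|$. Let $S$ be the canonical process and $(\cF_t)$ its raw filtration. Denote by $\cH$ the set of adapted processes whose paths are left-continuous and of finite variation. For $H\in\cH$, the integral $H\cdot S$ is defined on every path and agrees with the It\^o integral under every semimartingale law. As in \cite{Vovk,BKN2}, let $\cC(x)$ be the set of Borel functions $g\colon\Omega\to[0,\infty]$ for which there are $H^n\in\cH$ with
\begin{equation}\label{eq:C}
x+H^n\cdot S\ge0\quad\text{and}\quad\liminf_{n\to\infty}\big(x+(H^n\cdot S)_T\big)\ge g\qquad\text{on every path.}
\end{equation}
Let $\cM$ be the set of all laws under which $S$ is a local martingale, and put $\cD:=\cM\cap\fP_p$.

\subsection{Duality and optimal strategies}

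Let $\mathbb G$ be the right-continuous version of $(\cF_t)$, augmented by the $\cM$-polar sets. Write $\cP^{na}_\eps$ for the set of laws in $\cP_\eps$ that are equivalent to an element of $\cM$. Let $\mathcal A(x)$ be the set of $\mathbb G$-predictable processes $H$ which, under each $\P\in\cP_\eps^{na}$, are $S$-integrable and satisfy $x+H\cdot S\ge0$.

\begin{theorem}\label{thm:path}
Let Assumption~\ref{ass:U} hold, let $p\in[1,\infty)$ and $\eps>0$, and let $\cP\subseteq\fP_p$ be nonempty and convex. Then:
\begin{enumerate}[(I)]
\item Items (i)--(iii) of Theorem~\ref{thm:abstract} hold.
\item For every $x>0$ there is $\widehat H\in\mathcal A(x)$ such that $x+(\widehat H\cdot S)_T\ge\widehat g$ almost surely under every law equivalent to an element of $\cM$. Moreover,
\[
u_\eps(x)=\max_{H\in\mathcal A(x)}\inf_{\P\in\cP^{na}_\eps}\E_\P\big[U\big(x+(H\cdot S)_T\big)\big],
\]
and $\widehat H$ is a maximiser.
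\end{enumerate}
\end{theorem}

\begin{proposition}\label{prop:limit}
If in addition $\cP$ is weakly compact, then $u_\eps(x)\uparrow u_0(x)$ as $\eps\downarrow0$, for every $x>0$.
\end{proposition}

\subsection{The cost of robustness under drift and volatility uncertainty}\label{subsec:rate}

Here we also allow $p=\infty$ in the definitions of $\cP_\eps$ and $u_\eps$.

\begin{assumption}\label{ass:Theta}
We have $d=1$, the set $\Theta\subseteq(0,\infty)^2$ is nonempty, convex and compact, and $\cP$ is the set of laws under which $S$ is a semimartingale with differential characteristics $(b,c)\in\Theta$.
\end{assumption}

\begin{assumption}\label{ass:smooth}
We have $U'>0>U''$, and the risk tolerance $r:=-U'/U''$ is of class $C^3$. Further, $r(0+)=0$, $\inf r'>0$, and $r'$, $rr''$, $r^2r'''$ are bounded.
\end{assumption}

This covers $\log x$ and $x^a/a$ for $0\ne a<1$. Let $(b^*,c^*)$ minimise $b^2/c$ over $\Theta$, and put $\rho:=(b^*)^2/c^*$ and $\theta:=b^*/c^*$. Define
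\begin{equation}\label{eq:G}
G(\pi):=\min_{(b,c)\in\Theta}\Big[\pi\theta b-\tfrac12\pi^2\theta^2c\Big],\qquad \Lambda(h):=G(1)-G(1+h).
\end{equation}
The first-order condition for $(b^*,c^*)$ gives $G(1)=\rho/2$. Hence $\Lambda$ is convex, $\Lambda(0)=0$ and $\Lambda(h)\ge\rho h^2/2$. For $a>0$, define the depth $\ell(a)>0$ of the cap of area $a$ by
\begin{equation}\label{eq:ell}
\int_\R\big(\ell(a)-\Lambda(h)\big)^+\,dh=a.
\end{equation}
The function $\ell$ is increasing and concave, and $a^{2/3}/C\le\ell(a)\le Ca^{1/2}$ for small $a$.

\begin{theorem}\label{thm:order}
Let Assumptions~\ref{ass:Theta} \& \ref{ass:smooth} hold, and let $p\in(1,\infty]$ and $x>0$. Then there is $C>0$ such that, for all small $\eps>0$,
\[
\ell(\eps)/C\le u_0(x)-u_\eps(x)\le C\ell(\eps).
\]
\end{theorem}

To state the constant, let $F(z):=(U')^{-1}(\exp(-z))$, let $\mathcal N$ be standard normal, and set
\begin{equation}\label{eq:f}
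\begin{gathered}
f(t,z):=\E\big[F\big(z_0+z+\sqrt{\rho(T-t)}\,\mathcal N\big)\big],\qquad y_t(z):=\exp\big(-z_0-z-\tfrac\rho2(T-t)\big),\\
\kappa:=f_{zz}/f_z,\qquad R(t,z):=y_t(z)f_z(t,z),
\end{gathered}
\end{equation}
where $z_0$ is chosen such that $f(0,0)=x$. Let $\P^*$ be the law with constant characteristics $(b^*,c^*)$. Under $\P^*$, the process $f(t,\theta S_t)$ is Merton's optimal wealth, and $\kappa$ is the slope of the indirect risk tolerance.

\begin{theorem}\label{thm:constant}
In the setting of Theorem~\ref{thm:order}, suppose that $\Lambda(h)/|h|^q\to K\in(0,\infty)$ as $h\to0$, for some $q\in(1,2]$. Suppose also that $p=\infty$ or $U=\log$. Then, as $\eps\downarrow0$,
\begin{equation}\label{eq:constant}
u_0(x)-u_\eps(x)\sim\E_{\P^*}\bigg[\int_0^TR(t,\theta S_t)\,\ell\big(\rho\theta\kappa(t,\theta S_t)^2\eps\big)\,dt\bigg],
\end{equation}
and $\ell(a)\sim K^{1/(q+1)}\big(\frac{q+1}{2q}a\big)^{q/(q+1)}$ as $a\downarrow0$.
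\end{theorem}

\begin{remark}
(a) For $U=\log$ we have $R=\kappa=1$, so the right-hand side of \eqref{eq:constant} is $T\ell(\rho\theta\eps)$.

(b) If $\Theta$ is a rectangle, then $\Lambda(h)=\rho h^2/2$ near $0$ and $\ell(\rho\theta\kappa^2\eps)=\frac\rho2(\frac32\theta\kappa^2\eps)^{2/3}$ for small $\eps$. In this case \eqref{eq:constant} coincides with the formula \cite[(3.3)]{KM} for the loss from a half-spread $\eps$ in the model $\P^*$.

(c) For $m\ge2$, let $\Theta$ be the convex hull of $\{(1+t/2+|t|^m,1+t)\colon|t|\le1/2\}$. Then $\rho=\theta=1$ and, near $0$,
\[
\Lambda(h)=\tfrac12h^2+(1+h)(m-1)\big(\tfrac{|h|}{2m}\big)^{m/(m-1)}.
\]
The loss is therefore of order $\eps^{m/(2m-1)}$. If the term $|t|^m$ is deleted, then $\Lambda(h)\sim|h|/4$ and the loss is of order $\eps^{1/2}$. Thus every exponent in $[1/2,2/3]$ occurs, although all these sets have the same value $u_0$ (see Section~\ref{sec:pf-rate}).
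\end{remark}

\section{Proof of Theorem~\ref{thm:abstract}}\label{sec:pf-abstract}

We begin with a separation result in Wasserstein space.

\begin{lemma}\label{le:separation}
Let $\cP\subseteq\fP_p$ be nonempty and convex. Let $J\colon\fP_p\to(-\infty,\infty]$ be convex, bounded from below, and finite on a dense set. Let $\eps>0$ and $m:=\inf_{\cP_\eps}J$. Then there are $\lambda\ge0$ and $\psi\colon\Omega\to[-\infty,\infty)$, not identically $-\infty$, such that
\begin{equation}\label{eq:phi}
\phi(\omega'):=\sup_{\omega\in\Omega}\big[\psi(\omega)-\lambda\sd(\omega,\omega')^p\big]
\end{equation}
satisfies $\E_{\P'}[\phi]\le J(\P')$ for all $\P'\in\fP_p$, and $\E_{\P'}[\phi]\ge m$ for all $\P'\in\cP_\eps$.
\end{lemma}

\begin{proof}
As $\cW_p^p$ is jointly convex, the function
\[
t\mapsto\inf\{J(\P')\colon\cW_p(\P,\P')^p\le t\text{ for some }\P\in\cP\}
\]
is convex on $(0,\infty)$. It is also finite and nonincreasing. A subgradient $-\lambda$ at $\eps^p$ yields
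\begin{equation}\label{eq:lagrange}
J(\P')+\lambda\cW_p(\P,\P')^p\ge a:=m+\lambda\eps^p,\qquad\P\in\cP,\ \P'\in\fP_p.
\end{equation}
Choose $(\P_i)$ dense in $\cP$, and $(\P'_j)$ such that the points $(\P'_j,J(\P'_j))$ are dense in the graph of $J$ over $\{J<\infty\}$. By Kantorovich duality \cite[Theorem~5.10]{Villani}, $\lambda\cW_p(\P,\P')^p$ is the supremum of $\E_\P[\psi]-\E_{\P'}[\phi]$ over all pairs of bounded continuous functions with $\psi(\omega)-\phi(\omega')\le\lambda\sd(\omega,\omega')^p$.

Apply \eqref{eq:lagrange} to convex combinations of $\P_1,\dots,\P_n$ and of $\P'_1,\dots,\P'_n$. By the convexity of $J$ and the minimax theorem \cite{Sion}, with the weights as the compact variable, there is such a pair $(\psi_n,\phi_n)$ with
\[
\min_{i\le n}\E_{\P_i}[\psi_n]+\min_{j\le n}\big(J(\P'_j)-\E_{\P'_j}[\phi_n]\big)\ge a-\tfrac1n.
\]
After adding one constant to both functions, the second minimum is $0$. Then, for $i,j\le n$ and all $\P\in\fP_p$,
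\begin{equation}\label{eq:psin}
\E_{\P_i}[\psi_n]\ge a-\tfrac1n,\qquad\E_\P[\psi_n]\le J(\P'_j)+\lambda\cW_p(\P,\P'_j)^p.
\end{equation}
Taking $j=1$ and $\P=\delta_\omega$ shows that $\psi_n\le C(1+\sd(\cdot,\omega_0)^p)$, with $C$ independent of $n$.

Any sequence of nonnegative random variables has forward convex combinations which converge almost surely in $[0,\infty]$; see \cite[Lemma~A1.1]{DS94}. Hence there are forward convex combinations $\widetilde\psi_n$ of $(\psi_n)$ which converge almost surely under $\sum_i2^{-i}\P_i$. Define $\psi:=\liminf_n\widetilde\psi_n$ everywhere. Fatou's lemma gives $\E_{\P_i}[\psi]\ge a$ for all $i$. If $\P$ has finite support, then \eqref{eq:psin} and the density of $(\P'_j,J(\P_j'))$ give
\begin{equation}\label{eq:finite}
\E_\P[\psi]\le J(\P')+\lambda\cW_p(\P,\P')^p,\qquad\P'\in\fP_p.
\end{equation}

Define $\phi$ by \eqref{eq:phi}. For any $\P'\in\fP_p$, integration against an optimal coupling gives $\E_{\P'}[\phi]\ge a-\lambda\cW_p(\P_i,\P')^p$. By the density of $(\P_i)$, this implies $\E_{\P'}[\phi]\ge m$ on $\cP_\eps$.

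As $\Omega$ is separable, the supremum in \eqref{eq:phi} may be taken over a fixed sequence $(\omega_k)_{k\ge1}$ on which $\psi$ is finite. Given $\P'$ and $n$, let $\iota(\omega')$ be the first maximiser among $\omega_1,\dots,\omega_n$, and let $\P$ be the law of $\iota$ under $\P'$. By \eqref{eq:finite},
\[
\E_{\P'}\Big[\max_{k\le n}\big(\psi(\omega_k)-\lambda\sd(\omega_k,\cdot)^p\big)\Big]\le\E_\P[\psi]-\lambda\cW_p(\P,\P')^p\le J(\P').
\]
Monotone convergence yields $\E_{\P'}[\phi]\le J(\P')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:abstract}]
Fix $x>0$ and define
\[
J(\P):=\inf\Big\{\E_\P\big[V(y\tfrac{d\Q}{d\P})\big]+xy\colon y>0,\ \Q\in\cD,\ \Q\approx\P\Big\},\qquad \P\in\fP_p.
\]
The function $(s,t)\mapsto sV(t/s)=\sup_{x'>0}[sU(x')-tx']$ is jointly convex. Therefore the expression in braces is convex in $(\P,y\Q)$, and both $J$ and $v_\eps$ are convex. Jensen's inequality gives $J\ge U(x)$ and $v_\eps\ge V$.

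The laws $\P\approx\Q_0$ with bounded density are dense in $\fP_p$. Indeed, approximate a given law by a finitely supported one, replace each atom by $\Q_0$ conditioned on a small ball, and mix with a small multiple of $\Q_0$. If $d\P/d\Q_0\le k$, then $\E_\P[V(y\,d\Q_0/d\P)]\le V(y/k)$, and so $J(\P)\le U(kx)$. In particular $v_\eps$ is finite and Lemma~\ref{le:separation} applies, with $m=\inf_{y>0}[v_\eps(y)+xy]$.

If $\Q\approx\P$ and $g\ge0$ satisfies $\E_\Q[g]\le x$, then the definition of $V$ gives
\begin{equation}\label{eq:weak}
\E_\P[U(g)]\le\E_\P\big[V(y\tfrac{d\Q}{d\P})\big]+xy.
\end{equation}
Consequently,
\begin{equation}\label{eq:chain}
u_\eps(x)\le\inf_{\P\in\cP_\eps}\sup_{g\in\cC(x)}\E_\P[U(g)]\le m.
\end{equation}

Let $\phi$ be given by the lemma. It is lower semicontinuous and bounded from below by $-C(1+\sd(\cdot,\omega_0)^p)$, so $\P\mapsto\E_\P[\phi]$ is lower semicontinuous on $\fP_p$. Since $J\le U(\infty)$ on a dense set, it follows that $\phi\le U(\infty)$. Thus
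\[
\widehat g:=\inf\{x'>0\colon U(x')\ge\phi\}
\]
is lower semicontinuous and satisfies $U(\widehat g)=\phi\vee U(0)$. In particular $\E_\P[U(\widehat g)]\ge m$ for all $\P\in\cP_\eps$.

We claim that $\E_\Q[\widehat g]\le x$ for all $\Q\in\cD$. Otherwise there are $\Q\in\cD$ and $k\ge1$ such that $\E_\Q[g1_B]>x$, where $g:=\widehat g\wedge k$ and $B:=\{\widehat g\ge1/k\}$. Let $U'_+$ be the right derivative of $U$. Define $d\P/d\Q:=y1_B/U'_+(g)$, with $y>0$ chosen such that $\P$ is a probability. Put $\P_\eta:=(1-\eta)\P+\eta\Q$ for $\eta\in(0,1)$; then $\P_\eta\in\fP_p$ and $\P_\eta\approx\Q$. The convex function $\Psi(s):=\sup_{x'>0}[sU(x')-yx']$, $s\ge0$, satisfies
\[
\Psi\big(\tfrac{d\P}{d\Q}\big)=\big(\tfrac{d\P}{d\Q}U(g)-yg\big)1_B.
\]
Hence
\[
\E_{\P_\eta}[\phi]\le J(\P_\eta)\le\E_\Q\big[\Psi(\tfrac{d\P_\eta}{d\Q})\big]+xy\le(1-\eta)\big(\E_\P[U(g)]-y\E_\Q[g1_B]\big)+\eta V(y)+xy.
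\]
Letting $\eta\downarrow0$ gives $\E_\P[\phi]<\E_\P[U(g)]$. This is impossible, as $U(g)\le\phi$ on $B$.

By Assumption~\ref{ass:bipolar}, $\widehat g\in\cC(x)$. So equality holds throughout \eqref{eq:chain} and $\widehat g$ is optimal. This proves (ii) and the first formula in (i). The second formula follows by biconjugation, because $v_\eps$ is finite, convex and nonincreasing.

Finally, $\phi$ is finite at some point because $J\not\equiv\infty$. If $p=1$, it is therefore Lipschitz by \eqref{eq:phi}. If $U(\infty)<\infty$, then $\psi\le\phi\le U(\infty)$. In this case either $\lambda=0$ and $\phi$ is constant, or, for $\omega'$ in a bounded set, the supremum in \eqref{eq:phi} can be restricted to a bounded set. So $\phi$ is Lipschitz on bounded sets. In both cases $\widehat g$ is continuous.
\end{proof}

\section{Proof of Theorem~\ref{thm:path} and Proposition~\ref{prop:limit}}\label{sec:pf-path}

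\begin{proof}[Proof of Theorem~\ref{thm:path}]
The set $\cD$ is convex and contains the Wiener measure, which has full support. The processes $x+H^n\cdot S$ in \eqref{eq:C} are supermartingales under every $\Q\in\cM$. By Fatou's lemma,
\begin{equation}\label{eq:budget}
\E_\Q[g]\le x\qquad\text{for all }g\in\cC(x),\ \Q\in\cM.
\end{equation}
Conversely, let $g\ge0$ be lower semicontinuous with $\sup_{\Q\in\cD}\E_\Q[g]\le1$. Choose bounded Lipschitz functions $0\le g_n\uparrow g$. Lemma~\ref{le:superhedging} yields $H^n\in\cH$ with $1+(H^n\cdot S)_T\ge(1-\frac1n)g_n$ on every path. Applying this to stopped paths shows that $1+H^n\cdot S\ge0$. Hence $g\in\cC(1)$. So Assumption~\ref{ass:bipolar} holds, and (I) follows.

For (II), take $H^n$ as in \eqref{eq:C} for $\widehat g$, and put $X_t:=\liminf_n(x+(H^n\cdot S)_t)$. By the conditional Fatou lemma, $X$ is a nonnegative supermartingale under every $\Q\in\cM$. Let $\overline X_T:=X_T$, and for $t<T$ let $\overline X_t$ be the right limit of $X$ along the rationals. After modification on an $\cM$-polar set, $\overline X$ is a c\`adl\`ag $\mathbb G$-supermartingale under every $\Q\in\cM$. We have $\E_\Q[\overline X_0]\le x$, and $\cM$ is stable under conditioning on events in $\cF_{0+}$. Thus $\overline X_0\le x$ almost surely under every $\Q\in\cM$.

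We now use the optional decomposition theorem of Nutz \cite[Theorem~2.4, Example~2.3(ii) \& Remark~2.5]{Nutz}. It applies to any set of local martingale measures of a continuous process $S$ which contains all local martingale measures equivalent to its elements. It states that for a c\`adl\`ag supermartingale $\overline X$ under all these measures there is one predictable, $S$-integrable $\widehat H$ such that $\overline X-\widehat H\cdot S$ is nonincreasing under each of them. Therefore $x+\widehat H\cdot S\ge\overline X\ge0$ and $x+(\widehat H\cdot S)_T\ge\widehat g$ under every $\Q\in\cM$, hence also under every equivalent law.

So $\widehat H\in\mathcal A(x)$ achieves at least $u_\eps(x)$. No $H\in\mathcal A(x)$ achieves more, by \eqref{eq:weak} and (I), because the priors which enter $v_\eps$ belong to $\cP^{na}_\eps$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
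Clearly $u_\eps\le u_0$. Fix $0<x'<x$ and put $\eta:=(x-x')/2$. Let $\cG\subseteq\cC(x)$ be the convex set of bounded Lipschitz functions $g\ge\eta$ with $\sup_{\Q\in\cD}\E_\Q[g]\le x$. We first show that
\begin{equation}\label{eq:lip}
\sup_{g'\in\cG}\E_\P[U(g')]\ge\E_\P[U(g)]\qquad\text{for all }\P\in\cP,\ g\in\cC(x').
\end{equation}
By Lusin's theorem and monotone convergence, it suffices to dominate $g_0+\eta$ by an element of $\cG$. Here $g_0:=(g\wedge k)1_K$, and $K$ is a nonempty compact set on which $g\wedge k$ is continuous. The Lipschitz functions $g_n:=\max_{\omega\in K}(g_0(\omega)-n\|\cdot-\omega\|)^+$ decrease to $g_0$.

Take any $\Q_n\in\cD$. Let $\widetilde\Q_n$ be the law under $\Q_n$ of $S$ stopped when $\min_{\omega\in K}\sup_{s\le t}|S_s-\omega_s|$ reaches $k/n$. No stopping occurs on $\{g_n>0\}$, so $\E_{\Q_n}[g_n]\le\E_{\widetilde\Q_n}[g_n]$. The stopped paths lie within distance $k/n$ of the compact set $\{\omega_{\cdot\wedge t}\colon\omega\in K,\ t\le T\}$. Hence $(\widetilde\Q_n)$ is relatively compact, and its limit points $\Q$ are laws of bounded martingales. Along a convergent subsequence, \eqref{eq:budget} gives
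\[
\limsup_n\E_{\widetilde\Q_n}[g_n]\le\inf_j\E_\Q[g_j]=\E_\Q[g_0]\le x'.
\]
Thus $g_n+\eta\in\cG$ for large $n$, which proves \eqref{eq:lip}.

The minimax theorem and \eqref{eq:lip} yield $\sup_{g\in\cG}\min_{\P\in\cP}\E_\P[U(g)]\ge u_0(x')$. For $g\in\cG$ the function $U(g)$ is Lipschitz, and $\cW_1\le\cW_p$. Hence $\lim_{\eps\downarrow0}u_\eps(x)\ge u_0(x')$. As $u_0\ge U$ is concave, it is either continuous or identically $\infty$, and we may let $x'\uparrow x$.
\end{proof}

\section{Proof of Theorem~\ref{thm:order} and Theorem~\ref{thm:constant}}\label{sec:pf-rate}

We work in the setting of Subsection~\ref{subsec:rate}. Constants $C$ and Landau symbols are uniform in the prior, the path and the small parameters. We write $a\asymp a'$ if $a/C\le a'\le Ca$. The differential characteristics of $\theta S$ are denoted by $(\beta,\alpha):=(\theta b,\theta^2c)$; under $\P^*$ they equal $(\rho,\rho)$.

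If $\Lambda$ is differentiable at $0$, then $(\rho,\rho)$ is the only minimiser in the definition of $G(1)$. Indeed, each minimiser satisfies $\beta-\alpha/2=\rho/2$ and $\alpha-\beta\in\partial\Lambda(0)=\{0\}$.

Since $F'=r(F)$, Assumption~\ref{ass:smooth} implies that $F'\asymp F$, that $F''\asymp F'$, and that $F'''/F'$ and $F''''/F'$ are bounded. These bounds pass to $f$. Hence $\kappa\asymp1$, the derivatives $\kappa_t,\kappa_z,\kappa_{zz}$ are bounded, and $f,1/f,R,1/R$ are at most $C\exp(C|z|)$. Moreover,
\[
f_t=-\tfrac\rho2f_{zz},\qquad R_z=(\kappa-1)R,
\]
and $R(t,\theta S_t)$ is a $\P^*$-martingale. Define Merton's value function $w$ by
\[
w(t,f(t,z)):=\E\Big[U\Big(f\big(T,z+\rho(T-t)+\sqrt{\rho(T-t)}\,\mathcal N\big)\Big)\Big].
\]
A Gaussian change of variables shows that the $z$-derivative of the right-hand side is $R$. It follows that, at the point $(t,f(t,z))$,
\begin{equation}\label{eq:w}
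w_x=y_t(z),\qquad w_{xx}=-w_x/f_z,\qquad w_t=-\tfrac\rho2R.
\end{equation}

Let $M$ be a continuous martingale with $d\langle M\rangle=\alpha\,dt$, let $\alpha$ and $\pi$ be bounded, and let $Z:=\mathcal E(-\int\pi\,dM)$ and $y:=y_0(0)$. Then $yZ_t=y_t(z_t)$, where
\begin{equation}\label{eq:z}
z_t:=\int_0^t\pi\,dM+\tfrac12\int_0^t(\pi^2\alpha+\rho)\,ds.
\end{equation}
By \eqref{eq:w}, the conjugate $\widetilde w(t,y'):=\sup_{x'>0}[w(t,x')-x'y']$ satisfies $(y')^2\widetilde w_{yy}=R$ and $\widetilde w_t=-\frac\rho2R$ at $y'=y_t(z)$. It\^o's formula therefore gives
\begin{equation}\label{eq:dual}
\E[V(yZ_T)]+xy=w(0,x)+\tfrac12\E\int_0^TR(t,z_t)(\pi_t^2\alpha_t-\rho)\,dt.
\end{equation}
Taking $\P^*$ and $\pi=1$, and using \eqref{eq:weak} and \eqref{eq:budget}, we get $u_\eps(x)\le u_0(x)\le w(0,x)$. Below we estimate $w(0,x)-u_\eps(x)$. As this tends to $0$, it also follows that $u_0(x)=w(0,x)$.

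\subsection{A strategy of finite variation}

Let $l<u$ be continuous functions on $[0,T]$ with $l_0\le0\le u_0$. There is a unique continuous path $A$ of finite variation with $A_0=0$ and $l\le A\le u$ which increases only when $A=l$ and decreases only when $A=u$. It depends on $(l,u)$ in a measurable, nonanticipating way; see \cite{BKR}. We call $A$ the \emph{band path} of $[l,u]$, and denote its total variation process by $L$. Part (b) of the next lemma is a local form of the known minimal variation property of such paths, see \cite{Loch}.

\begin{lemma}\label{le:band}
Let $A$ and $A'$ be the band paths of $[l,u]$ and $[l',u']$.
\begin{enumerate}[(a)]
\item $\|A-A'\|\le\|l-l'\|\vee\|u-u'\|$.
\item If $[l_t,u_t]\subseteq[l'_t,u'_t]$ for all $t$, then $L-L'-|A-A'|$ is nondecreasing.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) While $A-A'$ exceeds the bound, we have $A>l$ and $A'<u'$, so $A-A'$ cannot increase. The other sign is symmetric.

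(b) The path $A'$ increases only when $A'=l'\le A$, and decreases only when $A'=u'\ge A$. Hence $d|A-A'|=\operatorname{sgn}(A-A')\,dA-dL'\le dL-dL'$ on $\{A\ne A'\}$. On $\{A=A'\}$ the measures $dA$ and $dA'$ agree, so $dL=dL'$ and $d|A-A'|=0$ there.
\end{proof}

Fix $\varphi\in C^1([0,T]\times\R)$ with $\varphi\asymp1$ and bounded derivatives. Let $\delta>0$ be small, and suppose that
\begin{equation}\label{eq:scales}
\delta^3/C\le\eps\le C\delta^2.
\end{equation}
Let $|\sigma|\le\delta$, and let $\gamma\in(0,1)$ be a small constant. In this subsection, $Y:=(1+\sigma)\theta S$ and $\Delta:=\delta\varphi$. For $|e|\le\delta^{1+\gamma}$, the set
\[
I^e_t:=\{a\in\R\colon|Y_t-a|\le\Delta(t,a)+e\}
\]
is an interval. Its endpoints are continuous in $t$ and $2$-Lipschitz in $Y_t$ and in $e$. Let $A^e$ be its band path, with variation $L^e$, and put
\begin{equation}\label{eq:N}
\xi^e:=Y-A^e,\qquad N^e:=\int\xi^e\,dA^e=\int\big(\Delta(t,A^e_t)+e\big)\,dL^e.
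\end{equation}
We omit the superscript if $e=0$. Let $\zeta$ be the pathwise solution of $\zeta_0=0$ and
\begin{equation}\label{eq:ode}
d(\zeta-A)=-k\,dN+j\,dA+\mu\,dt,
\end{equation}
\[
k:=\frac{\kappa}{1-\kappa^2\Delta^2},\qquad j:=\kappa\Delta^2k,\qquad\mu:=\frac\rho2\Big(\kappa+\frac{\kappa_z\xi}{1+\kappa\xi}\Big).
\]
Here $\kappa,\kappa_z$ are evaluated at $(t,\zeta_t)$ and $\Delta$ at $(t,A_t)$; the coefficients are bounded and Lipschitz. As $\xi^2=\Delta^2$ on the support of $dA$, equation \eqref{eq:ode} is equivalent to $(f_z+f_{zz}\xi)\,d\zeta=f_z\,dA-(f_t+f_{zt}\xi)\,dt$. Integration by parts then shows that, on every path,
\[
X_t:=f(t,\zeta_t)+f_z(t,\zeta_t)\xi_t=x+\int_0^tf_z(s,\zeta_s)\,dY_s.
\]
Since $f_z\le Cf$, we have $X>0$. Let $\tau:=\inf\{t\colon|\zeta_t|\ge2\gamma\log(1/\delta)\}\wedge T$. The claim $g:=X_\tau$ belongs to $\cC(x)$, and $|U(g)|\le C\delta^{-C\gamma}$ on every path, with $C$ independent of $\gamma$.

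Now let $\P'\in\cP_\eps$. Take a coupling $(S,S')$ such that $S$ has a law in $\cP$, $S'$ has the law $\P'$, and $\|S'-S\|$ has $L^p$-norm at most $\eps$. Primed processes are computed from $S'$, and unprimed ones from $S$. Stochastic integrals refer to the filtration of $S$. It\^o's formula gives
\begin{equation}\label{eq:ito}
N^e=\tfrac12\langle Y\rangle+\int\xi^e\,dY-\tfrac12(\xi^e)^2.
\end{equation}
Let $B$ be the event on which $\|Y\|\le\gamma\log(1/\delta)$, $\|\int\xi\,dY\|\le\delta^{1/2}$, and
\[
\Big\|\int\psi\,(\xi^e-\xi)\,dY\Big\|\le|e|\delta^{-1/2}\qquad\text{for }\psi\in\{1,k\}\text{ and all }e\in\delta^4\mathbb Z\text{ with }|e|\le\delta^{1+\gamma}.
\]
We have $|\xi|\le C\delta$ and $|\xi^e-\xi|\le2|e|$, and $Y$ has bounded characteristics. By the exponential martingale inequality, the probability of $B^c$ is smaller than any power of $\delta$. On $B$, \eqref{eq:ito} gives, for all these $e$,
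\begin{equation}\label{eq:Nbound}
N^e=\tfrac12\langle Y\rangle+O(\delta^{1/2}),\qquad L^e_T\le C/\delta.
\end{equation}

From now on, $e$ is the least positive multiple of $\delta^4$ with $e\ge\|Y'-Y\|$. By \eqref{eq:scales}, $\|e\|_{L^p}\le(1+o(1))\theta\eps$. Put $B':=B\cap\{e\le\delta^{1+\gamma}\}$ and $D:=(\zeta'-A')-(\zeta-A)$.

\begin{lemma}\label{le:perturb}
On $B'$ we have $\tau=\tau'=T$, $\|\zeta-Y\|\le C$ and $N'_T\le C$. Moreover, for $\psi\in\{1,k\}$ and $s\le t$,
\begin{equation}\label{eq:key}
-e\int_s^t\psi\,dL^{e}-Ce\delta^{-1/2}\le\int_s^t\psi\,d(N'-N)\le e\int_s^t\psi\,dL^{-e}+Ce\delta^{-1/2}.
\end{equation}
Finally, $\|D\|\le Ce/\delta$ and
\begin{equation}\label{eq:D}
D_t=-\int_0^tk\,d(N'-N)-\int_0^t\big(\kappa(s,\zeta'_s)-\kappa(s,\zeta_s)\big)\,d\big(N'_s-\tfrac\rho2s\big)+O(e).
\end{equation}
\end{lemma}

\begin{proof}
The interval $I'$ of $Y'$ satisfies $I^{-e}\subseteq I'\subseteq I^e$. By Lemma~\ref{le:band}, the paths $A,A',A^{\pm e}$ are within $4e$ of each other, and $L'\le L^{-e}\le C/\delta$. Hence $N'_T\le C$. By \eqref{eq:ode}, the paths $\zeta-A$ and $\zeta'-A'$ have total variation at most $C$. This proves the first assertions.

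Write $\Delta_t:=\Delta(t,A_t)$. The nonnegative path $\psi$ has variation $O(1/\delta)$, so $\psi\Delta$ has variation $O(1)$. Replacing $\Delta(t,A'_t)$ or $\Delta(t,A^{\pm e}_t)$ by $\Delta_t$ in \eqref{eq:N} causes an error of total variation $O(\delta e)\cdot O(1/\delta)=O(e)$. Lemma~\ref{le:band}(b) and integration by parts therefore give
\[
\int_s^t\psi\Delta\,dL^e-Ce\le\int_s^t\psi\,dN'\le\int_s^t\psi\Delta\,dL^{-e}+Ce,
\]
while
\[
\int_s^t\psi\Delta\,dL^{\pm e}=\int_s^t\psi\,dN^{\pm e}\mp e\int_s^t\psi\,dL^{\pm e}+O(e).
\]
By \eqref{eq:ito},
\[
\int_s^t\psi\,d(N^{\pm e}-N)=\int_s^t\psi\,(\xi^{\pm e}-\xi)\,dY-\tfrac12\int_s^t\psi\,d\big((\xi^{\pm e})^2-\xi^2\big).
\]
The first term is $O(e\delta^{-1/2})$ on $B$. The second is $O(e)$ by integration by parts, since $(\xi^{\pm e})^2-\xi^2=O(\delta e)$. This proves \eqref{eq:key}.

Subtract the equations \eqref{eq:ode} for $\zeta'$ and $\zeta$, and note that $|\zeta'-\zeta|\le|D|+4e$. The functions $k-\kappa$ and $j$ have Lipschitz constants $O(\delta^2)$ in $(\zeta,A)$. The function $\mu-\frac\rho2\kappa$ has Lipschitz constants $O(\delta)$ in $\zeta$ and $O(1)$ in $\xi$. Further, $\int j\,d(A'-A)=O(\delta e)$ by integration by parts. We obtain \eqref{eq:D} with the error $O(e+\delta\sup_{s\le t}|D_s|)$. The first integral in \eqref{eq:D} is $O(e/\delta)$ by \eqref{eq:key}. Gronwall's inequality with respect to $N'_t+t$ now gives $\|D\|\le Ce/\delta$, so the error is $O(e)$.
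\end{proof}

We next compute the expected utility of $g$. Define $z_t$ by $X_t=f(t,z_t)$, so that $z=\zeta+\xi+O(\delta^2)$. Then $dX=\pi f_z(t,z_t)\,d(\theta S)$, where
\begin{equation}\label{eq:pi}
\pi_t:=(1+\sigma)\frac{f_z(t,\zeta_t)}{f_z(t,z_t)}=1+\sigma-\kappa(t,\zeta_t)\xi_t+O(\delta^2).
\end{equation}
Put $\Sigma:=\pi\beta-\frac12\pi^2\alpha-G(\pi)\ge0$. By \eqref{eq:w}, the drift of $w(t,X_t)$ is $R(t,z_t)(\Sigma_t-\Lambda(\pi_t-1))$.

Both partial derivatives of $(\zeta,\xi)\mapsto U(f(T,\zeta)+f_z(T,\zeta)\xi)$ equal $R(T,\zeta)(1+O(\delta))$ for $|\xi|\le C\delta$. Since $R_z=O(R)$, Lemma~\ref{le:perturb} gives, on $B'$,
\[
U(g(S'))-U(g(S))=R(T,\zeta_T)\big(D_T+O(\delta^{\gamma}e/\delta)\big).
\]
On $B$, all values of $R$ that occur are at most $C\exp(C\|Y\|)$, which is bounded in every $L^n$, $n<\infty$.

The event $\{e>\delta^{1+\gamma}\}$ is null if $p=\infty$. If $1<p<\infty$, its contribution to the expected utility is at most $C\delta^{-C\gamma}(\eps/\delta^{1+\gamma})^p$. As $\eps/\delta\le C\delta$, this is $o(\eps/\delta)$ once we fix $\gamma$ with $(C+p)\gamma<p-1$. The contribution of $B^c$ is negligible as well. Altogether, uniformly in $\P'\in\cP_\eps$,
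\begin{equation}\label{eq:primal}
\E_{\P'}[U(g)]=w(0,x)+\E\int_0^\tau R(t,z_t)\big(\Sigma_t-\Lambda(\pi_t-1)\big)dt+\E\big[1_{B'}R(T,\zeta_T)D_T\big]+o(\eps/\delta).
\end{equation}
The last expectation is $O(\eps/\delta)$ by H\"older's inequality.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:order}]
Let $2\delta$ be the length of the interval $\{\Lambda\le\ell(\eps)\}$. By convexity and \eqref{eq:ell}, $\eps\asymp\delta\ell(\eps)$. Also $\delta^2/C\le\ell(\eps)\le C\delta$, so \eqref{eq:scales} holds. The interval contains $[0,\delta]$ or $[-\delta,0]$. Take $\sigma=\delta/2$ or $\sigma=-\delta/2$ accordingly, and let $\varphi:=1/(4\sup\kappa)$. By \eqref{eq:pi}, $\Lambda(\pi-1)\le\ell(\eps)$. Hence \eqref{eq:primal} gives $w(0,x)-u_\eps(x)\le C(\ell(\eps)+\eps/\delta)\le C\ell(\eps)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:constant}]
The formula for $\ell$ follows from \eqref{eq:ell}. Take $\sigma:=0$, $\delta:=(\theta\eps)^{1/(q+1)}$, and define $\varphi$ by
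\begin{equation}\label{eq:varphi}
\tfrac{2q}{q+1}K(\kappa\varphi)^{q+1}=\rho\kappa^2.
\end{equation}
Along any sequence $\eps\to0$, choose $\P'$ to minimise $\E_{\P'}[U(g)]$ over $\cP_\eps$ up to an error $\eps$. As the infimum is at most $w(0,x)$, \eqref{eq:primal} implies that $\E\int_0^\tau R\Sigma\,dt=O(\delta^q)$. Thus $\int_0^T\Sigma\,dt\to0$ in probability. Since $\pi\to1$ and the minimiser for $G(1)$ is unique, $(\beta,\alpha)\to(\rho,\rho)$ in $L^1(dt)$ in probability. Hence $Y$ converges in law to its law under $\P^*$.

The probability of $B'$ tends to one, and we argue on this event. Limits of processes are uniform in time and in probability. By \eqref{eq:Nbound} and \eqref{eq:key}, the processes $N,N',N^{\pm e}$ converge to $\rho t/2$. We use the following fact, which is seen by approximating with step functions:
\begin{quote}
$(*)$ If the integrands are tight in $C[0,T]$, and the integrators tend to $0$ and have bounded total variations, then the integrals tend to $0$.
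\end{quote}
By \eqref{eq:ode}, the increments of $\zeta-A$ are dominated by those of $C(N_t+t)$, so $\zeta$ is tight. Further, $\zeta-A=-\int\kappa\,d(N-\rho t/2)+O(\delta)$. Hence $\zeta-Y\to0$ by $(*)$.

The process $\widehat D:=\delta D/e$ is bounded. By \eqref{eq:key} and \eqref{eq:D}, its increments are dominated by those of $C(N^e_t+N^{-e}_t+N'_t+t)$, up to an error $O(\delta^{1/2})$. So $\widehat D$ is tight. Since
\[
\tfrac\delta e\big(\kappa(t,\zeta')-\kappa(t,\zeta)\big)=\kappa_z(t,\zeta)\widehat D+o(1),
\]
$(*)$ shows that the second integral in \eqref{eq:D}, multiplied by $\delta/e$, tends to $0$. For the first integral we use \eqref{eq:key}, the relation $\delta\,dL^{-e}=(1+o(1))\,dN^{-e}/\varphi(t,Y_t)$, and $(*)$. This gives
\[
\widehat D_T\ge-\frac\rho2\int_0^T\frac\kappa\varphi(t,Y_t)\,dt-o(1).
\]
Let $p'$ be the exponent conjugate to $p$. By H\"older's inequality and the moment bounds,
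\begin{equation}\label{eq:exposure}
\liminf\delta^{-q}\,\E\big[1_{B'}R(T,\zeta_T)D_T\big]\ge-\bigg\|R(T,Y_T)\,\frac\rho2\int_0^T\frac\kappa\varphi(t,Y_t)\,dt\bigg\|_{L^{p'}(\P^*)}.
\end{equation}
If $p=\infty$, then $p'=1$; if $U=\log$, then the random variable is constant. In both cases the norm equals $\E_{\P^*}\int_0^TR\rho\kappa/(2\varphi)\,dt$, because $R(t,Y_t)$ is a $\P^*$-martingale.

It remains to treat the term with $\Lambda$. Put $\nu:=\xi/\Delta(t,A)\in[-1,1]$. By \eqref{eq:pi},
\[
\delta^{-q}\Lambda(\pi-1)=K(\kappa\varphi)^q(t,Y_t)\,|\nu|^q+o(1).
\]
Choose $\Psi\in C^2[-1,1]$ with $\Psi''(v)=|v|^q-\frac1{q+1}$ and $\Psi'(\pm1)=0$. In It\^o's formula for $\delta^2\Psi(\nu)$ the terms in $dA$ vanish, and so
\[
\tfrac12\int\frac{\Psi''(\nu)}{\varphi(t,A)^2}\,d\langle Y\rangle=-\delta\int\frac{\Psi'(\nu)}{\varphi(t,A)}\,dY+O(\delta^2)\longrightarrow0.
\]
By $(*)$ and $\alpha\to\rho$, we may replace $|\nu|^q$ by $\frac1{q+1}$ in the limit. With \eqref{eq:primal}, \eqref{eq:exposure} and \eqref{eq:varphi} we obtain
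\[
\limsup\frac{w(0,x)-u_\eps(x)}{\delta^q}\le\E_{\P^*}\int_0^TR\Big(\frac{K(\kappa\varphi)^q}{q+1}+\frac{\rho\kappa}{2\varphi}\Big)dt=\E_{\P^*}\int_0^TRK(\kappa\varphi)^q\,dt.
\]
Finally, $K(\kappa\varphi\delta)^q\sim\ell(\rho\theta\kappa^2\eps)$ uniformly in $(t,z)$, by \eqref{eq:varphi}.
\end{proof}

\subsection{An unfavourable prior}

We now construct a perturbation bounded by $\eps$, so the resulting prior belongs to $\cP_\eps$ for every $p$. Let $(\beta(h),\alpha(h))$ be a Borel selection of minimisers for $G(1+h)$, and put
\[
m(h):=1+h-\frac{\beta(h)}{\alpha(h)},\qquad\Gamma(h):=\int_0^hm(h')\,dh'.
\]
Then $\Lambda'=\alpha m$ almost everywhere. Hence $\Gamma$ is strictly monotone on each side of $0$, and $\Gamma\asymp\Lambda$. If $\Lambda$ is differentiable at $0$, then $(\beta(h),\alpha(h))\to(\rho,\rho)$ and $\Gamma(h)\sim\Lambda(h)/\rho$ as $h\to0$.

For $\bar\kappa\in[\inf\kappa,\sup\kappa]$ and a level $\varsigma>0$, define
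\[
J:=\{\xi\colon\Gamma(-\bar\kappa\xi)\le\varsigma\},\qquad a(\xi):=\exp\Big(\frac2{\bar\kappa}\big(\varsigma-\Gamma(-\bar\kappa\xi)\big)\Big)-1,\quad\xi\in J.
\]
Choose $\varsigma=\varsigma(\bar\kappa,\eps)$ such that $\int_Ja\,d\xi=2\theta\eps$. Comparing with \eqref{eq:ell}, and using the concavity of $\ell$, we find that
\begin{equation}\label{eq:level}
\varsigma\asymp\ell(\eps),\qquad\text{and}\qquad\rho\varsigma\sim\ell(\rho\theta\bar\kappa^2\eps)\ \text{ in the setting of Theorem~\ref{thm:constant}},
\end{equation}
uniformly in $\bar\kappa$. The function $a$ is Lipschitz and nonnegative, it vanishes at the endpoints of $J$, and $a'(\xi)=2(1+a(\xi))\,m(-\bar\kappa\xi)$ almost everywhere. Let $\Pi$ be the primitive of $a$ which maps $J$ bijectively onto $[-\theta\eps,\theta\eps]$.

Divide $[0,T]$ into $n$ equal periods. At the start of each period, choose $\bar\kappa$ as a function of the past. During the period, let
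\[
dY=\beta(h)\,dt+dM,\qquad d\langle M\rangle=\alpha(h)\,dt,\qquad h:=-\bar\kappa\xi,
\]
where $Y_0=0$, $M$ is a continuous martingale, and $\xi$ is driven by $dY$ and reflected at the endpoints of $J$. A weak solution is obtained from reflected Brownian motion by a time change and Girsanov's theorem, and it depends measurably on $\bar\kappa$ and the starting point. In each period, start $\xi$ at the point which makes $\Pi(\xi)$ continuous in time, with $\Pi(\xi_0)=0$.

Put $Y':=Y+\Pi(\xi)$, $S:=Y/\theta$ and $S':=Y'/\theta$. The law of $S$ lies in $\cP$, and $\|S'-S\|\le\eps$. Write $\pi:=1+h$, so that $\beta+\alpha m=\pi\alpha$. It\^o's formula holds for functions with a Lipschitz derivative, and the reflection terms vanish because $a=0$ at the endpoints. Thus
\[
dY'=(1+a)(dY+\alpha m\,dt)=(1+a)(dM+\pi\alpha\,dt).
\]
So $S'$ is a martingale under the measure with density $Z_T$, where $Z:=\mathcal E(-\int\pi\,dM)$. By \eqref{eq:budget} and \eqref{eq:weak}, $u_\eps(x)\le\E[V(yZ_T)]+xy$. We evaluate this by \eqref{eq:dual}, with $z$ from \eqref{eq:z}. Note that
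\[
\tfrac12(\pi^2\alpha-\rho)=-\Lambda(h)+\pi\alpha m.
\]
Let $\Phi$ be a primitive of $(1-\bar\kappa\xi)a(\xi)$ on $J$ with $|\Phi|\le C\eps$. Within each period,
\[
\begin{split}
d\Phi(\xi)&=\pi a\,dM+\big(\pi\alpha m+\pi^2\alpha a-\tfrac12\bar\kappa\alpha a\big)dt,\\
dR(t,z_t)&=R\,(\kappa-1)\pi\,dM+O(R)\,dt.
\end{split}
\]
Apply the product rule to $R(t,z_t)\Phi(\xi_t)$ and take expectations. The process $z$ has bounded characteristics, so $R(t,z_t)$ has bounded moments of all orders. We get
\[
\E\int_0^TR\,\pi\alpha m\,dt=-\E\int_0^TR\,\alpha a\big(\kappa\pi^2-\tfrac12\bar\kappa\big)dt+O(n\eps).
\]
Inserting this in \eqref{eq:dual} yields
\begin{equation}\label{eq:lower}
w(0,x)-u_\eps(x)\ge\E\int_0^TR(t,z_t)\Big[\Lambda(h)+\alpha a\big(\kappa(t,z_t)\pi^2-\tfrac12\bar\kappa\big)\Big]dt-Cn\eps.
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:order}]
Take $n=1$ and $\bar\kappa:=\inf\kappa$. For small $\eps$ we have $\kappa\pi^2-\bar\kappa/2\ge\bar\kappa/4$. Also $a\ge2(\varsigma-\Gamma(h))/\bar\kappa$ and $\Lambda\ge\Gamma/C$. So the bracket in \eqref{eq:lower} is at least $\varsigma/C$. As $\E\int_0^TR\,dt\ge1/C$ and $\eps=o(\ell(\eps))$, the claim follows from \eqref{eq:level}.
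\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:constant}]
In the period starting at $t_i$, take $\bar\kappa:=\kappa(t_i,z_{t_i})$. As $\eps\to0$, we have $\pi\to1$ and $\alpha\to\rho$ uniformly. Moreover, $\Lambda(h)=\rho\Gamma(h)+o(\varsigma)$ and $a=2(\varsigma-\Gamma(h))/\bar\kappa+o(\varsigma)$. Hence the bracket in \eqref{eq:lower} equals
\[
\rho\varsigma\Big(1+o(1)+O\big(|\kappa(t,z_t)-\bar\kappa|\big)\Big).
\]
By \eqref{eq:z}, the process $z$ converges in law to $\theta S$ under $\P^*$. Divide \eqref{eq:lower} by $\eps^{q/(q+1)}$ and use \eqref{eq:level}. Letting first $\eps\to0$ and then $n\to\infty$ gives the lower bound in \eqref{eq:constant}.
\end{proof}

\appendix
\section{Appendix: Superhedging of Lipschitz claims}

The following lemma is a version of the pathwise duality of Dolinsky \& Soner \cite{DoSo} and Hou \& Ob{\l}\'oj \cite{HO}, and we use their discretisation by exit times. We include a proof for the spaces $\Omega$ and $\cH$ of Section~\ref{sec:path}.

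\begin{lemma}\label{le:superhedging}
Let $g\colon\Omega\to\R$ be bounded and $L$-Lipschitz, and let $\eta>0$. Then there is $H\in\cH$ such that $\sup_{\Q\in\cD}\E_\Q[g]+4L\eta+(H\cdot S)_T\ge g$ on every path.
\end{lemma}

\begin{proof}
A \emph{skeleton} is a sequence $\sigma=((t_j,x_j))_{j=0}^k$ with $(t_0,x_0)=(0,0)$, $t_0<\dots<t_k\le T$ and $|x_{j+1}-x_j|\le\eta$. Let $\bar\sigma\in\Omega$ be its linear interpolation, constant after $t_k$. If $t_k<T$, $s\in(0,1]$ and $|z|\le\eta$, let $\sigma^{s,z}$ be obtained by appending the point $(t_k+s(T-t_k),x_k+z)$. Put $\Phi_n(\sigma):=g(\bar\sigma)$ if $n=0$ or $t_k=T$. Otherwise, let
\[
\Phi_n(\sigma):=\sup\sum_ip_i\,\Phi_{n-1}(\sigma^{s_i,z_i}),
\]
where the supremum runs over finite families with $p_i\ge0$, $\sum_ip_i=1$ and $\sum_ip_iz_i=0$. The choice $(s,z)=(1,0)$ and induction show that $\Phi_n$ increases to a bounded function $\Phi$. By induction, for each $k$ the functions $\Phi_n$, and hence $\Phi$, are lower semicontinuous on $\{t_k<T\}$ and on $\{t_k=T\}$.

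If $t_k<T$, then $\Phi(\sigma)$ dominates the value at $0$ of the concave envelope of $z\mapsto\sup_s\Phi(\sigma^{s,z})$. A supergradient provides $a\in\R^d$ with
\begin{equation}\label{eq:onestep}
\Phi(\sigma^{s,z})\le\Phi(\sigma)+a\cdot z\qquad\text{for all }s\in(0,1],\ |z|\le\eta.
\end{equation}
By lower semicontinuity, it suffices to impose \eqref{eq:onestep} for a fixed countable set of pairs $(s,z)$. So the solution $a(\sigma)$ of least norm is a Borel function of $\sigma$.

Let $\tau_0:=0$ and $\tau_{k+1}:=\inf\{t>\tau_k\colon|S_t-S_{\tau_k}|\ge\eta\}\wedge T$. On each path, $\tau_N=T$ for a least finite $N$. Put $\sigma_k:=((\tau_j,S_{\tau_j}))_{j\le k}$, and let $H:=a(\sigma_k)$ on $(\tau_k,\tau_{k+1}]$. Then $H\in\cH$, and summing \eqref{eq:onestep} gives
\[
\Phi(\sigma_0)+(H\cdot S)_T\ge g(\bar\sigma_N)\ge g(S)-2L\eta.
\]

It remains to bound $\Phi(\sigma_0)$. This is the supremum of $\E[g(\bar\sigma)]$ over random skeletons generated by finite trees with conditionally centred steps. Given such a tree, choose $\lambda>0$ smaller than all its time steps. At a node $(t_k,x_k)$, draw the successor as a function of the increment of a Brownian motion over $[t_k,t_k+\lambda]$. Let $M$ be the martingale of conditional expectations of the final position in the Brownian filtration. Then $M$ is continuous and bounded, it stays within $\eta$ of $x_k$ on $[t_k,t_{k+1}]$, and it is constant after the last node. Hence the law of $M$ lies in $\cD$, and $\|M-\bar\sigma\|\le2\eta$. Therefore $\Phi(\sigma_0)\le\sup_{\Q\in\cD}\E_\Q[g]+2L\eta$.
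\end{proof}

\end{document}
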